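# TREES AND LOOPS IN OPTIMAL PATHS OVER WASSERSTEIN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brancolini, Buttazzo and Santambrogio modelled branched transport by paths of atomic measures $\sum a_k\delta_{x_k}$ which minimize the $p$-Wasserstein length weighted by $\sum a_k^r$. We ask whether these paths really are trees. The domain is compact and convex, $0<r<1$ and $1<p<\infty$. If $p\ge 1+r(1-r)/2$, and so whenever $p\ge 9/8$, every optimal path of finite cost is a finite forest of space-time segments on each compact interval of interior times. If $p\le 1+r(1-r)/11$, there are two measures with two atoms each between which every optimal path has a loop. For fixed $r$ and $p\to1$, the number of these loops is at least of order $(p-1)^{-1/r}$.

## 1. Introduction

Variational models of branched transport reward masses for travelling together, in order to explain why so many distribution networks are trees. In the classical models the absence of loops is the first structural property of minimizers, and most of the regularity theory rests on it (see [2], [11]).

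A model of a different kind was proposed in [4]. Let $\Omega\subset\mathbb R^N$ be compact and convex, with more than one point, and let $0<r<1$ and $1<p<\infty$. Among the Lipschitz paths joining $\mu_0$ to $\mu_1$ in the Wasserstein space $(\mathcal W_p(\Omega),w_p)$, one minimizes

$$\mathcal G_r(\gamma)=\int_0^1 G_r(\gamma(t))\,|\gamma'|(t)\,dt,\qquad G_r(\mu)=\begin{cases}\sum_k a_k^r&\text{if }\mu=\sum_k a_k\delta_{x_k},\ x_k\text{ distinct},\\ +\infty&\text{otherwise.}\end{cases}$$

It is shown in [4] that a minimizer exists whenever some path has finite cost. This is the case if $\mu_0$ and $\mu_1$ have finite support, and for all data if $r>1-1/N$.

The model was designed to produce trees, and our question is whether it does. The network drawn by a path is its *trace*

$$\Sigma(\gamma)=\{(t,x):x\in\operatorname{spt}\gamma(t)\},$$

and a *loop* is a simple closed curve contained in the trace. The answer depends on the size of $p-1$ compared with $r(1-r)$.

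When $p\ge 1+r(1-r)/2$ we prove that, in a suitable parametrization:

- every optimal path of finite cost, between arbitrary measures, is a finite forest of segments on each compact interval of interior times;
- mass and momentum are conserved at the interior vertices;
- if $\mu_0$ and $\mu_1$ consist of $n_0$ and $n_1$ atoms, the whole trace is a finite forest, and the path never has more than $n_0+n_1-1$ atoms.

In the opposite direction, for one fixed pair of measures with two atoms each:

- if $p\le 1+r(1-r)/11$, every optimal path has a loop;
- for fixed $r$ and $p$ close enough to $1$, every optimal path has at least $c(r)(p-1)^{-1/r}$ loops.

The loops appear because it becomes cheaper to deliver a mass in several batches than all at once. The two thresholds differ by a factor $11/2$ in $p-1$, and we do not determine what happens between them. As an application, the best Y-shaped path of [4, Example 3.6] is a global minimizer in the first range, but is not one for $p$ close to $1$.

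Section 2 rewrites the problem in terms of measures on curves. Sections 3 and 4 treat the two ranges of exponents.

As for earlier work on this model, Bianchini and Brancolini [3] studied which measures can be reached at finite cost. Ambrosio and Santambrogio [1] derived optimality conditions for the weights which favour diffuse measures. Brasco and Santambrogio [6] showed that a modification of $\mathcal G_r$ is equivalent to classical branched transport. We know of no structure theorem for the minimizers of $\mathcal G_r$ itself.

The closest results are those of Conti, Goldman, Otto and Serfaty [7] and of Goldman [9]. They prove no-loop properties and regularity for the sum of a quadratic kinetic energy and $\int G_r\,dt$, with $r=1/2$ and $r=0$ respectively. As in [2] and [11], their energies are concave in the masses. Without concavity, optimal networks need not be trees (see [5]). Our problem leads instead to $\int G_r^{p/(p-1)}dt$, which couples all the atoms and is not concave when $r>1-1/p$. The main point of Section 3 is that this term stays concave, in a much larger range, along the particular variations produced by a single loop, and that these variations suffice.

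## 2. The Lagrangian Framework

We write $G=G_r$ and $s=p/(p-1)$, and we define $G$ on all finite positive measures by the same formula. It is lower semicontinuous (see [4]) and subadditive, it does not increase under push-forward, and $G(\mu)\ge\mu(\Omega)^r$. Since $\mathcal G_r$ is invariant under reparametrization, we allow absolutely continuous paths on any interval. By an *optimal path* we always mean a minimizer of finite cost between two distinct measures.

Start from the arc length parameter $\ell$ of an optimal path, and define a new time by $dt=G^{1-s}d\ell$. As $0<G^{1-s}\le1$ almost everywhere, this change of variable and its inverse are absolutely continuous. We obtain $\gamma:[0,T]\to\mathcal W_p(\Omega)$ with

$$|\gamma'|^p=G(\gamma)^s=G(\gamma)\,|\gamma'|\quad\text{a.e.}\tag{2.1}$$

*Optimal paths are always taken in this parametrization.* For diffuse measures, both this choice of time and the link with an additive functional appear in [1].

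A *plan* on $[a,b]$ is a probability measure $Q$ on $C([a,b];\Omega)$. We denote by $Q_t$ the law of $\omega(t)$ under $Q$, and define the *action*

$$\mathcal A(Q)=\frac1s\int_a^bG(Q_t)^s\,dt+\frac1p\int K(\omega)\,dQ(\omega),\qquad K(\omega)=\int_a^b|\dot\omega|^p\,dt,$$

with $K(\omega)=+\infty$ if $\omega$ is not absolutely continuous. A plan of finite action is *minimal* if its restriction to each subinterval minimizes the action among the plans on that subinterval with the same initial and final marginals. Competitors with values in $\mathbb R^N$ may also be used, because projecting on $\Omega$ increases neither term.

We use Lisini's superposition theorem [10]: if $\gamma$ is absolutely continuous in $\mathcal W_p(\Omega)$ and $|\gamma'|\in L^p$, there is a plan $Q$, concentrated on absolutely continuous curves, such that $Q_t=\gamma(t)$ for all $t$ and $\int|\dot\omega(t)|^p\,dQ=|\gamma'|^p(t)$ for a.e. $t$. We call such a plan a *lift* of $\gamma$.

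**Lemma 2.1.** *Every optimal path has a lift, and every such lift is minimal.*

*Proof.* By (2.1) we have $|\gamma'|\in L^p$, so a lift exists, and its action on $[a,b]$ equals $\mathcal G_r(\gamma|_{[a,b]})$. Let $\tilde Q$ be a competitor of finite action on $[a,b]$. By Minkowski's inequality the path $\tilde\gamma(t)=\tilde Q_t$ is absolutely continuous, with $|\tilde\gamma'|^p\le\int|\dot\omega|^p\,d\tilde Q$. Young's inequality and the optimality of $\gamma|_{[a,b]}$ give

$$\mathcal A(\tilde Q)\ge\mathcal G_r(\tilde\gamma)\ge\mathcal G_r(\gamma|_{[a,b]}).\qquad\square$$

## 3. The Case of Exponents Away from One

Throughout this section we assume

$$p\ge1+\frac{r(1-r)}2.\tag{3.1}$$

This holds for every $r$ when $p\ge9/8$.

**Theorem 3.1.** *Assume (3.1). Let $\gamma:[0,T]\to\mathcal W_p(\Omega)$ be an optimal path from $\mu_0$ to $\mu_1$, and let $0<a<b<T$.*

1. *On $[a,b]$ we have $\gamma(t)=\sum_jq_j\delta_{\omega_j(t)}$, with finitely many piecewise affine curves $\omega_j$. The union of their graphs contains no loop.*
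2. *Let $m_e$ and $v_e$ be the mass and the velocity on an edge $e$ of this forest. At every vertex whose time lies in $(a,b)$,*
$$\sum_{e\text{ in}}m_e=\sum_{e\text{ out}}m_e,\qquad \sum_{e\text{ in}}m_e|v_e|^{p-2}v_e=\sum_{e\text{ out}}m_e|v_e|^{p-2}v_e.$$
3. *If $\mu_0$ and $\mu_1$ consist of $n_0$ and $n_1$ atoms, both finite, one may take $[a,b]=[0,T]$. Then each $\gamma(t)$ has at most $n_0+n_1-1$ atoms, and the trace has at most $n_0+n_1-2$ vertices of degree three or more.*

The proof has two steps. We first exclude loops without knowing that the trace is a graph, and then show that there are finitely many atoms.

### 3.1. First step: absence of loops

**Lemma 3.2.** *Let $G(\mu)<\infty$ and $h=\sum_{i=1}^k(\delta_{x_i}-\delta_{y_i})$, where $k\ge1$ and the $2k$ points are distinct. Then $\varepsilon\mapsto G(\mu+\varepsilon h)^s$ is strictly concave on the interval where $\mu+\varepsilon h\ge0$.*

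*Proof.* Set $\beta=1-r$. We claim that for all $m,n>0$

$$(m^{r-1}-n^{r-1})^2<\frac{\beta^2}2\,(m^r+n^r)(m^{r-2}+n^{r-2}).\tag{3.2}$$

By homogeneity we may take $m=e^{v/2}$ and $n=e^{-v/2}$. The right-hand side minus the left-hand side is then

$$\beta^2\cosh v+(\beta^2-2)\cosh\beta v+2=\beta^2\Big(2+\sum_{j\ge1}\big(1+\beta^{2j}-2\beta^{2j-2}\big)\frac{v^{2j}}{(2j)!}\Big).$$

For $j\ge2$ we have $1+\beta^{2j}\ge2\beta^j\ge2\beta^{2j-2}$. Dropping the terms with $j\ge3$ and setting $z=(1-\beta^2)v^2$, we get the lower bound $\beta^2(2-z/2+z^2/24)\ge\beta^2/2$. This proves (3.2).

Let $\phi(\varepsilon)=G(\mu+\varepsilon h)$, a continuous function. At an interior point of the interval, let $m_i,n_i>0$ be the masses at $x_i,y_i$. Then

$$\phi\ge\sum_i(m_i^r+n_i^r),\qquad\phi'=r\sum_i(m_i^{r-1}-n_i^{r-1}),\qquad-\phi''=r\beta\sum_i(m_i^{r-2}+n_i^{r-2}).$$

By (3.2), the Cauchy–Schwarz inequality and (3.1),

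$$(\phi')^2<\frac{r\beta}2\,\phi\,|\phi''|\le(p-1)\,\phi\,|\phi''|.$$

Since $s-1=1/(p-1)$, it follows that $(\phi^s)''=s\phi^{s-2}\big((s-1)(\phi')^2+\phi\phi''\big)<0$. $\square$

*Remark 3.3.* The special form of $h$ matters. If $\nu$ is uniform on $k$ points different from $x$, then $k^{-(1-r)s}G((1-\varepsilon)\delta_x+\varepsilon\nu)^s\to\varepsilon^{rs}$ as $k\to\infty$. Hence $G^s$ is not concave on probability measures when $rs>1$, for instance when $p=2$ and $r>1/2$.

A plan might give zero mass to every single curve, so we cannot yet push mass around a loop. The next lemma overcomes this by gathering atoms at random, two at a time. The same device is known in sampling theory as the pivotal method [8].

**Lemma 3.4.** *Let $G(\mu)<\infty$ and $\alpha\pi\le\mu$, where $\alpha>0$ and $\pi$ is a probability measure which is not a Dirac mass. Then*

$$\int G(\mu-\alpha\pi+\alpha\delta_x)^s\,d\pi(x)<G(\mu)^s.$$

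*Proof.* Write $\pi=\sum_i\pi_i\delta_{x_i}$ with distinct points and $\pi_i>0$, and let $P_k=\pi_1+\dots+\pi_k$. For $i\le k$ set

$$\mu^{k,i}=\mu-\alpha\sum_{j\le k}\pi_j\delta_{x_j}+\alpha P_k\delta_{x_i},\qquad S_k=\sum_{i\le k}\frac{\pi_i}{P_k}\,G(\mu^{k,i})^s.$$

We have

$$\mu^{k,i}=\frac{P_k}{P_{k+1}}\,\mu^{k+1,i}+\frac{\pi_{k+1}}{P_{k+1}}\,\mu^{k+1,k+1},$$

and the two measures on the right differ by a nonzero multiple of $\delta_{x_i}-\delta_{x_{k+1}}$. Applying Lemma 3.2, multiplying by $\pi_i/P_k$ and summing over $i$, we get $S_{k+1}<S_k$.

If $\pi$ has finitely many atoms, the integral in the statement is the last $S_k$. Otherwise it is at most $\lim_kS_k$, by lower semicontinuity and Fatou's lemma. In both cases it is at most $S_2<S_1=G(\mu)^s$. $\square$

**Proposition 3.5.** *Let $Q$ be a minimal plan on $[a,b]$, with $Q_a$ and $Q_b$ purely atomic. Then $Q=\sum_jq_j\delta_{\omega_j}$ with $q_j>0$, and there is at most one curve $\omega_j$ for each pair of endpoints. The union of the graphs of finitely many $\omega_j$ is a finite topological graph without loops.*

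*Proof.* The law of $(\omega(a),\omega(b))$ is purely atomic. Fix one of its atoms, of mass $\alpha$, and let $\Pi$ be the normalized restriction of $Q$ to the curves with these endpoints. For $\Pi$-a.e. $\omega$, the plan $Q^\omega=Q-\alpha\Pi+\alpha\delta_\omega$ is a competitor for $Q$. The $\Pi$-average of its kinetic term equals the kinetic term of $Q$.

Suppose that $\Pi$ is not a Dirac mass. Then $\Pi_t$ is not a Dirac mass on a nonempty relatively open set of times, while at the other times $Q^\omega_t=Q_t$ for $\Pi$-a.e. $\omega$. Lemma 3.4 and Fubini's theorem give $\int\mathcal A(Q^\omega)\,d\Pi(\omega)<\mathcal A(Q)$, contrary to minimality. This proves the first assertion.

In particular every $Q_t$ is purely atomic, so the first assertion also applies on every subinterval. Thus two curves which meet at two times coincide in between, and their set of coincidence is empty or a closed interval.

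Now take finitely many of the curves. Subdivide $[a,b]$ at the endpoints of all their intervals of coincidence. On each open piece any two curves are equal or disjoint. Their graphs therefore form a finite graph, whose edges we orient forward in time. The masses $q_j$ define a positive flow on it.

Suppose that this graph contains a loop, and choose a direction around it. Add $\varepsilon$ to the flow on the edges traversed forward, and subtract $\varepsilon$ on those traversed backward. For small $|\varepsilon|$ the flow stays positive, and its balance at each vertex is unchanged. Decomposing it into curves defined on $[a,b]$, and keeping the remaining curves of $Q$, we obtain a competitor $Q^\varepsilon$.

The kinetic term of $Q^\varepsilon$ is affine in $\varepsilon$. Away from the subdivision times, $Q^\varepsilon_t=Q_t+\varepsilon h_t$. The loop crosses each such time equally often in the two directions, and at distinct points. So $h_t$ is zero or has the form required in Lemma 3.2, and it is nonzero on an interval. Hence $\mathcal A(Q^\varepsilon)+\mathcal A(Q^{-\varepsilon})<2\mathcal A(Q)$ for small $\varepsilon\neq 0$, a contradiction. $\square$

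### 3.2. Second step: finiteness

For a plan $Q=\sum_jq_j\delta_{\omega_j}$, we say that two curves belong to the same *component* if they are joined by a finite chain of curves $\omega_j$, each meeting the next at some time. The following argument is modelled on the usual density estimates for minimal surfaces.

**Proposition 3.6.** *A minimal plan $Q=\sum_jq_j\delta_{\omega_j}$ has finitely many components.*

*Proof.* We may assume that the time interval is $[-R,R]$. Consider a component which does not contain $\omega_1$. Let $\alpha$ be its mass and $\nu_t$ its contribution to $Q_t$, and set

$$f(t)=G(\nu_t)\ge\alpha^r,\qquad F(\rho)=\int_{-\rho}^{\rho}f(t)\,dt.$$

Different components never share an atom. Therefore $G(Q_t)=G(Q_t-\nu_t)+f(t)$, and the sum of $F(R)$ over all components is at most $\int G(Q_t)\,dt<\infty$.

All but finitely many components satisfy $q_1^{r-1}\alpha\le\alpha^r/2$. It suffices to bound $F(R)$ from below for these. In what follows, the positive constants $c,C$ may depend on $Q$ but not on the component.

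Let $\rho\in(R/2,R)$ be such that $\varphi:=f(-\rho)+f(\rho)\le1$, and let $0<\tau\le R/4$. We reroute each curve $\omega$ of the component on $[-\rho,\rho]$. The new curve goes affinely from $\omega(-\rho)$ to $\omega_1(-\rho+\tau)$, follows $\omega_1$ until time $\rho-\tau$, and then goes affinely to $\omega(\rho)$. Call the new plan $\tilde Q$. Since $\Omega$ is bounded and $K(\omega_1)<\infty$, the kinetic term increases by at most

$$C\alpha\tau^{1-p}\le C\varphi^{1/r}\tau^{1-p}.$$

For $|t|<\rho-\tau$, the mass $\alpha$ is added to an atom of mass at least $q_1$. Hence

$$G(\tilde Q_t)\le G(Q_t-\nu_t)+q_1^{r-1}\alpha\le G(Q_t)-f(t)/2$$

for a.e. such $t$. The function $x^s$ has slope at least $1$ on $[1,\infty)$, so

$$G(\tilde Q_t)^s\le G(Q_t)^s-f(t)/2.$$

For $\rho-\tau<|t|<\rho$, the rerouted mass is a push-forward of $\nu_{-\rho}$ or $\nu_\rho$. Thus $G(\tilde Q_t)+f(t)\le G(Q_t)+\varphi$, which gives

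$$G(\tilde Q_t)^s+f(t)\le G(Q_t)^s+C\varphi\,G(Q_t)^{s-1}.$$

By Hölder's inequality, the integral of $G(Q_t)^{s-1}$ over these two short intervals is at most $C\tau^{1/s}$. Minimality now yields

$$F(\rho)\le C\big(\varphi\,\tau^{1/s}+\varphi^{1/r}\tau^{1-p}\big).$$

Choose $\tau=\frac R4\varphi^\theta$ with $\theta=\frac{1-r}{rp}$. The two powers of $\varphi$ become $1+\theta/s$ and $1+\theta$, so that

$$F(\rho)\le C\varphi^{1+\theta/s}.$$

After enlarging $C$, this also holds when $\varphi>1$, because $F\le\int G(Q_t)\,dt$.

Finally, $F$ is positive and absolutely continuous on $[R/2,R]$, and $F'(\rho)=\varphi$ a.e. Hence $(F^{\theta/(s+\theta)})'\ge c$ a.e. on this interval. Integration gives the required lower bound on $F(R)$. $\square$

*Proof of Theorem 3.1.* Let $Q$ be a lift of $\gamma$ and let $t_0\in(0,T)$. We first show that $\gamma(t_0)$ has finite support.

Choose $t_1<t_0<t_2$ such that $G(\gamma(t_1))$ and $G(\gamma(t_2))$ are finite. Proposition 3.5 applies on $[t_1,t_2]$, so $\gamma(t_0)$ is purely atomic. By Proposition 3.6, the restrictions of $Q$ to $[t_1,t_0]$ and to $[t_0,t_2]$ have finitely many components. Each atom of $\gamma(t_0)$ determines one component on each side.

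Suppose that two atoms $x\ne y$ determine the same pair of components. Then a finite union of graphs of curves contains two arcs from $(t_0,x)$ to $(t_0,y)$, one in $\{t\le t_0\}$ and one in $\{t\ge t_0\}$. These arcs are different, since the union meets $\{t=t_0\}$ in a finite set. This contradicts Proposition 3.5. So $\gamma(t_0)$ has finitely many atoms.

Now let $[a,b]$ be any interval such that $\gamma(a)$ and $\gamma(b)$ have finite support. By Proposition 3.5, the restriction of $Q$ consists of finitely many curves, and their graphs form a finite forest. Replacing an edge by the segment with the same endpoints does not increase $G$, by subadditivity. It strictly decreases the kinetic term unless the edge was already affine. This proves (1).

Conservation of mass is clear. If we displace an interior vertex in space, keeping its edges affine, $G$ again does not increase. The position of the vertex therefore minimizes $\sum_em_e|\Delta x_e|^p/(\Delta t_e)^{p-1}$ over $\mathbb R^N$, where $(\Delta t_e,\Delta x_e)$ is the increment along $e$. Differentiation gives (2).

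For (3), take $[a,b]=[0,T]$. The leaves of the forest lie at the times $0$ and $T$, so there are at most $n_0+n_1$ of them. Hence there are at most $n_0+n_1-2$ vertices of degree at least three. Next cut the forest at a time $t\in(0,T)$. The two closed parts are forests with $N_0\le n_0$ and $N_1\le n_1$ components. By additivity of the Euler characteristic, the whole forest has $N_0+N_1-\#\operatorname{spt}\gamma(t)$ components. This number is at least $1$, which gives the bound on the atoms. $\square$

*Remark 3.7.* For $p=2$, and for every $r\in(0,1)$, an optimal path is thus a system of free particles which merge and split while conserving their ordinary momentum. By (2.1), the total kinetic energy is prescribed by the masses: $\sum m_e|v_e|^2=(\sum m_e^r)^2$, the sums being over the edges present at the given time.

## 4. The Case of Exponents Close to One

Condition (3.1) is sharp up to the value of the constant $1/2$. Fix two distinct points $x,y\in\Omega$ and let

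$$\mu_0=\tfrac8{15}\delta_x+\tfrac7{15}\delta_y,\qquad\mu_1=\tfrac7{15}\delta_x+\tfrac8{15}\delta_y.\tag{4.1}$$

**Theorem 4.1.** *Let $\gamma$ be any optimal path between the measures (4.1). Its trace lies in the rectangle $[0,T]\times[x,y]$, and the following hold.*

1. *If $p\le1+r(1-r)/11$, the trace contains a loop.*
2. *There are $c(r)>0$ and $p_0(r)>1$ such that, if $p<p_0(r)$, the trace contains at least $c(r)(p-1)^{-1/r}$ loops which enclose pairwise disjoint regions.*

Theorem 3.1 is not available in this range, and we neither assume nor prove that the trace is a finite graph. We rely on the monotone description of one-dimensional transport. After a rescaling, we identify the segment $[x,y]$ with $[0,1]$.

**Lemma 4.2.** *Every $\gamma(t)$ is supported in $[0,1]$. There are absolutely continuous curves $X_\xi$, defined for $\xi$ in a subset of $(0,1)$ of full measure, such that:*

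- *$X_\xi\le X_{\xi'}$ for $\xi<\xi'$, and the graph of each $X_\xi$ lies in $\Sigma(\gamma)$;*
- *for every $t$, the law of $\xi\mapsto X_\xi(t)$ is $\gamma(t)$;*
- *for a.e. $t$, we have $|\gamma'|^p(t)=\int_0^1|\dot X_\xi(t)|^p\,d\xi$, and $\xi\mapsto\dot X_\xi(t)$ is a.e. constant on each level interval of $\xi\mapsto X_\xi(t)$.*

*Proof.* Let $P$ be the projection on the segment. An absolutely continuous curve satisfies $|\dot\omega|^2=|(P\omega)'|^2+|(\omega-P\omega)'|^2$ a.e. So $P$ strictly decreases $K(\omega)$, when this is finite, if $\omega$ starts in the segment and leaves it. By Lemma 2.1, almost every curve of a lift stays in the segment.

Passing to the quantile function is an isometry of $\mathcal W_p([0,1])$ into $L^p(0,1)$. As $L^p$ is reflexive, the image of $\gamma$ is the integral of its derivative $V$, and $\|V(t)\|_{L^p}=|\gamma'|(t)$ a.e. Let $X_\xi(0)$ be the quantile function of $\mu_0$, and set $X_\xi(t)=X_\xi(0)+\int_0^tV(\tau,\xi)\,d\tau$.

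For each $t$ this is the quantile function of $\gamma(t)$ at a.e. $\xi$. After discarding a null set, the curves are ordered at all rational times, and hence at all times. After discarding another one, each $X_\xi$ belongs to the support of the law of $\xi\mapsto X_\xi$, so its graph lies in the trace. The last property follows from Fubini's theorem, since two absolutely continuous functions have the same derivative a.e. on the set where they agree. $\square$

*Proof of Theorem 4.1.* Put $\kappa=1/s=1-1/p$, $\sigma=1/15$ and $I=(7/15,8/15)$. Discarding a further null set, we may assume that all the curves $X_\xi$ with $\xi\in I$ go from $0$ to $1$. Let $n\le\infty$ be the number of distinct curves among them.

Two distinct such curves bound a loop over any maximal time interval on which they differ. Since the curves are ordered, any $k$ of them give $k-1$ loops enclosing disjoint regions. We therefore have to estimate $n$ from below.

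For an interval $E=(\xi_0,\xi_1)\subset(0,1)$ set

$$\Gamma(E)=\xi_0^r+|E|^r+(1-\xi_1)^r.$$

The atoms of $\gamma(t)$ correspond to the level intervals of $\xi\mapsto X_\xi(t)$. By subadditivity,

$$G(\gamma(t))\ge\Gamma(E)\quad\text{if $E$ is, up to a null set, a union of level intervals.}\tag{4.2}$$

Our competitors divide $I$ into $k$ equal intervals $E_j$. They move the corresponding batches from $0$ to $1$ one after the other, starting with the rightmost, while all the remaining mass is at rest. Consequently

$$\mathcal G_r(\gamma)\le B_k:=\sum_{j=1}^k|E_j|^{1/p}\,\Gamma(E_j).\tag{4.3}$$

*Proof of (1).* Suppose that $n=1$. At each time $I$ is then contained in a level interval $E$. We claim that

$$|E|^{1/p}\,\Gamma(E)\ge\sigma^{1/p}\,\Gamma(I)=B_1.$$

If $|E|\ge4\sigma$, this follows from $\Gamma(E)\ge1$, $\Gamma(I)\le3$ and $4^{1/p}>3$, the last because $p\le45/44$. If $|E|<4\sigma$, both intervals complementary to $E$ have length greater than $4/15>|E|$. So $\Gamma$ increases as the endpoints of $I$ move outward to those of $E$, and the claim follows again.

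Let $X$ be the common curve. By Lemma 4.2 we have $|\gamma'|\ge|E|^{1/p}|\dot X|$ a.e. With (4.2), this gives

$$\mathcal G_r(\gamma)\ge B_1\int_0^T|\dot X|\,dt\ge B_1.$$

We reach a contradiction with (4.3) by showing that $B_2<B_1$. We have

$$\frac{B_2}{B_1}=2^\kappa\,\frac{A_2}{A_1},\qquad A_1=2\cdot14^r+2^r,\qquad A_2=14^r+15^r+1.$$

Using $e^z-1\ge ze^{z/2}$ and $1-e^{-z}\ge ze^{-z/2}$ for $z\ge0$, we find

$$\begin{aligned}A_1-A_2&=r\int_1^2\big(z^{r-1}-(z+13)^{r-1}\big)\,dz\ \ge\ (2^r-1)\Big(1-\big(\tfrac{15}2\big)^{r-1}\Big)\\ &\ge r(1-r)\,\log2\,\log\tfrac{15}2\,\sqrt{\tfrac2{15}}\;15^{r/2}.\end{aligned}$$

The function $r\mapsto15^{-r/2}A_1$ is convex. On $[0,1]$ it is therefore at most the larger of its endpoint values, which is $30/\sqrt{15}$. Since $\frac{\sqrt2}{30}\log\frac{15}2>\frac{\sqrt2}{15}>\frac1{11}$, we conclude that

$$\log\frac{A_1}{A_2}\ge\frac{A_1-A_2}{A_1}>\frac{r(1-r)}{11}\log2\ge(p-1)\log2>\kappa\log2.$$

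Hence $B_2<B_1$, and so $n\ge2$.

*Proof of (2).* Here the constants $C$ depend only on $r$, and $\kappa$ is small in terms of $r$. Set

$$g(\xi)=\xi^r+(1-\xi)^r\in[1,2],\qquad\Lambda=\kappa^{-\kappa/r},$$

and note that $\Lambda\to1$ as $\kappa\to0$. Choose $k$ with $\frac12\kappa^{1/r}\le\sigma/k\le\kappa^{1/r}$. Then $\Gamma(E_j)\le g+\kappa$ on $E_j$, and $|E_j|^{1/p}\le2^\kappa\Lambda|E_j|$. By (4.3),

$$\mathcal G_r(\gamma)\le\Lambda\int_Ig\,d\xi+C\kappa.\tag{4.4}$$

We may assume that $n$ is finite. The $n$ curves partition $I$, up to a null set, into intervals of lengths $q_1,\dots,q_n$. Let $q(\xi)$ be the length of the one containing $\xi$. We will prove that, for a suitable $C$ and a.e. $t$,

$$G(\gamma(t))\,|\gamma'|(t)\ge\int_I\psi(\xi)\,|\dot X_\xi(t)|\,d\xi,\qquad\psi=\Lambda g-C\kappa+\frac{1-r}2\,q^r.\tag{4.5}$$

For small $\kappa$ we have $\Lambda\le2$ and $0\le\psi\le3\cdot2^{-\kappa}$.

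Fix a time at which $\gamma(t)$ is purely atomic and the last property of Lemma 4.2 holds. Let $S$ be the union of the level intervals contained in $[1/3,2/3]$. Up to a null set it is an interval $(\xi_0,\xi_1)$, possibly empty, of length $U\le1/3$. Define $\lambda=(2U)^{-\kappa}$ on $S$ and $\lambda=2^{-\kappa}$ elsewhere. Then $\int_0^1\lambda^s\le1$, and Hölder's inequality gives

$$G(\gamma(t))\,|\gamma'|(t)\ge\int_0^1G(\gamma(t))\,\lambda(\xi)\,|\dot X_\xi(t)|\,d\xi.\tag{4.6}$$

First let $\xi\in S\cap I$. Since $\xi_0\ge U$ and $1-\xi_1\ge U$, concavity gives $g(\xi)\le\xi_0^r+(1-\xi_1)^r+rU^r$. By (4.2) we get $G(\gamma(t))\ge g(\xi)+(1-r)U^r$, and so

$$G(\gamma(t))\,\lambda(\xi)\ge g(\xi)(2U)^{-\kappa}+(1-r)U^r.$$

Write $(2U)^{-\kappa}=\Lambda z^{-\kappa/r}$ with $z=(2U)^r/\kappa$. For $\eta=r(1-r)/16$ we have

$$z^{-\kappa/r}\ge1-\frac\kappa r\log z\ge1-\frac\kappa r\Big(\eta z+\log\frac1\eta\Big)\ge1-\frac{1-r}8\,U^r-C\kappa.$$

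As $\Lambda g\le4$ and $q(\xi)\le U$, it follows that $G(\gamma(t))\lambda\ge\psi$ on $S\cap I$.

Next let $E$ be a level interval which meets $I$ and is not contained in $[1/3,2/3]$. Then $|E\setminus I|\ge2/15$, so $|E|\ge3|E\cap I|$. The velocity is constant on $E$ and $G\ge1$. Hence

$$\int_EG(\gamma(t))\,\lambda\,|\dot X_\xi|\,d\xi\ge3\cdot2^{-\kappa}\int_{E\cap I}|\dot X_\xi|\,d\xi\ge\int_{E\cap I}\psi\,|\dot X_\xi|\,d\xi.$$

Adding these contributions in (4.6) proves (4.5).

We now integrate (4.5) in time. Each $X_\xi$ with $\xi\in I$ has length at least $1$, so $\mathcal G_r(\gamma)\ge\int_I\psi$. Comparing with (4.4) and using Jensen's inequality, we obtain

$$\sigma^{1+r}n^{-r}\le\sum_{j=1}^nq_j^{1+r}\le C\kappa\le C(p-1).$$

Thus $n-1\ge c(r)(p-1)^{-1/r}$ for $p$ close to $1$. $\square$

Loops also occur with a single source, as the following example shows.

**Example 4.3** (Optimality of the Y-shaped path). Let $l,h>0$, and let $\Omega\subset\mathbb R^2$ contain the origin and the points $y_\pm=(l,\pm h)$. Take $\mu_0=\delta_0$ and $\mu_1=\frac12(\delta_{y_+}+\delta_{y_-})$. In [4, Example 3.6] the cost is minimized among the symmetric Y-shaped and V-shaped paths. The resulting value does not depend on $p$:

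$$Y=\min_{0\le l_0\le l}\Big(l_0+2^{1-r}\sqrt{(l-l_0)^2+h^2}\Big).$$

We first observe that an optimal path without loops has cost $Y$. The curves in the support of a lift have their graphs in the trace. If there is no loop, there are exactly two of them, which coincide until they reach a point $z$ and are disjoint afterwards. The cost is then at least $|z|+2^{1-r}w_p(\delta_z,\mu_1)$. This function of $z$ is convex and symmetric about the horizontal axis, so its minimum is $Y$.

By Theorem 3.1, *the best path of [4, Example 3.6] is therefore a global minimizer whenever (3.1) holds.*

Now let $z$ be the branching point of that path, and let $d=|z-y_\pm|>0$. Carry the whole mass to $z$, send one half of it to $y_+$ in $k$ successive equal batches, and then carry the other half to $y_-$. If the $E_j$ divide $(1/2,1)$ into $k$ equal intervals, the cost is at most

$$|z|+d\Big(\sum_{j=1}^k|E_j|^{1/p}\,\Gamma(E_j)+2^{1-r-1/p}\Big).$$

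As $p\to1$ and then $k\to\infty$, the bracket tends to $\frac1{1+r}+2^{-r}$. This is smaller than $2^{1-r}$, because $2^r<1+r$. Hence, *for $p$ close enough to $1$ in terms of $r$ alone, the minimal cost is less than $Y$, and every optimal path has a loop.*

## References

1. L. Ambrosio and F. Santambrogio, *Necessary optimality conditions for geodesics in weighted Wasserstein spaces*, Rend. Lincei Mat. Appl. **18** (2007), 23–37.
2. M. Bernot, V. Caselles, and J.-M. Morel, *Optimal Transportation Networks: Models and Theory*, Lecture Notes in Mathematics, vol. 1955, Springer, Berlin, 2009.
3. S. Bianchini and A. Brancolini, *Estimates on path functionals over Wasserstein spaces*, SIAM J. Math. Anal. **42** (2010), no. 3, 1179–1217.
4. A. Brancolini, G. Buttazzo, and F. Santambrogio, *Path functionals over Wasserstein spaces*, J. Eur. Math. Soc. **8** (2006), no. 3, 415–434.
5. A. Brancolini and B. Wirth, *General transport problems with branched minimizers as functionals of 1-currents with prescribed boundary*, Calc. Var. Partial Differential Equations **57** (2018), arXiv:1705.00162.
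6. L. Brasco and F. Santambrogio, *An equivalent path functional formulation of branched transportation problems*, Discrete Contin. Dyn. Syst. **29** (2011), 845–871.
7. S. Conti, M. Goldman, F. Otto, and S. Serfaty, *A branched transport limit of the Ginzburg–Landau functional*, J. Éc. polytech. Math. **5** (2018), 317–375.
8. J.-C. Deville and Y. Tillé, *Unequal probability sampling without replacement through a splitting method*, Biometrika **85** (1998), 89–101.
9. M. Goldman, *Self-similar minimizers of a branched transport functional*, Indiana Univ. Math. J. **69** (2020), arXiv:1704.05342.
10. S. Lisini, *Characterization of absolutely continuous curves in Wasserstein spaces*, Calc. Var. Partial Differential Equations **28** (2007), 85–120.
11. Q. Xia, *Optimal paths related to transport problems*, Commun. Contemp. Math. **5** (2003), no. 2, 251–279.
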